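# RANDOM PERTURBATION OVER A PLANE FOR PARALLEL SAMPLING OF NONSMOOTH CONVEX POTENTIALS AND CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

We consider the generation of a point with density proportional to $\exp(-f(x)-|x|^2/2)$, where $f:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz, and polynomially many values of $f$ may be computed at each iteration. We introduce a method that minimizes a randomly perturbed sum of copies of $f$ placed on a planar grid. Up to logarithmic factors, it reaches inverse polynomial accuracy in total variation in $L^{2/3}$ iterations, which is optimal for $1\le L\le n^{3/4}$. Combined with a variable metric, the method samples any convex body lying between the centred balls of radii $1$ and $R$, and estimates its volume, in about $n^{3/4}\ln R$ iterations of polynomially many membership tests. A lower bound of about $n^{1/2}$ iterations is established for these two problems.

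Keywords: stochastic perturbation, nonsmooth convex function, Gibbs distribution, variable metric method, parallel complexity, volume computation

## 1. Introduction

Gibbs distributions are used in annealing, Bayesian estimation, private optimization and integration. A model problem is the generation of a random vector with the law

$$\mu_f(\mathrm dx)\ \propto\ \exp\left(-f(x)-\tfrac12|x|^2\right)\mathrm dx,\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is convex and $L$-Lipschitz but *not* necessarily differentiable. A second model problem is the generation of a uniform point in a convex body known only through membership tests.

El Mouatasim *et al.* (2006) perturb a variable metric method by Gaussian vectors and obtain almost sure convergence to a global minimum, without a rate. Their implementation evaluates $n_{sto}$ trial points at each of $k_{\max}$ iterations, and they observe that a larger batch allows fewer iterations. Their proof does not cover Metropolis dynamics, whose equilibria are Gibbs distributions. This suggests a question: *if the batch may be polynomially large, how many iterations are needed to reach such an equilibrium?* We study it for convex $f$.

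For minimization, this model is due to Nemirovski (1994), and the closest results are those of Bubeck *et al.* (2019). For sampling, fast methods are known when the gradient is Lipschitz and the problem is well conditioned (Anari *et al.*, 2024; OpenAI, 2026). Lower bounds on the number of iterations are known at exponentially small accuracy (Zhou *et al.*, 2025).

Without smoothness, the usual methods are Markov chains. Up to logarithms, they take $L^2$ steps for (1) (Gopi *et al.*, 2022), and $n^2$ steps for an isotropic body with a warm start (Kook *et al.*, 2024). The volume of a general body can be estimated with about $n^{3.5}$ tests (Jia *et al.*, 2021). We know of no earlier method for sampling a general body, or estimating its volume, whose number of iterations is sublinear in $n$.

In this work, batches and inverse accuracies are polynomial in the data. Up to logarithmic factors, we prove the following:

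- The law (1) can be sampled in $L^{2/3}$ iterations, in any dimension (Theorem 1).
- A convex body $K$ with $B(0,1)\subset K\subset B(0,R)$ can be sampled, and its volume estimated, in $n^{3/4}\ln R$ iterations. No warm start or preliminary rounding is assumed (Theorem 2).
- The first problem requires $\min(L^{2/3},n^{1/2})$ iterations, and the other two require $n^{1/2}$ already for $R=18\sqrt n$ (Theorem 3).

Our method turns sampling into one convex minimization problem. We attach a copy of $x$ to each point of a *plane*, couple neighbouring copies, and add a white noise perturbation. By the dimensional reduction of Parisi and Sourlas (1979), each copy in the solution has exactly the law (1). In two dimensions, the coupling norm also controls every individual copy on a grid, up to a logarithm. Hence one batch describes the whole perturbed problem on a ball, and the acceleration of Bubeck *et al.* (2019) and Carmon *et al.* (2020) applies. Sampling by perturbed minimization appears in other forms, e.g., in (Papandreou and Yuille, 2011). The use of the planar equation to bound the number of iterations appears to be new.

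## 2. Notation and Assumptions

At each *iteration*, a method chooses a batch of trial points from its previous answers and its own randomness. It receives the values of $f$, or the results of the membership tests. Arithmetic operations are not counted. Errors between laws are measured in total variation.

We denote by $|x|$ the Euclidean norm, by $B(x,r)$ the closed ball, by $\|A\|$ and $\|A\|_F$ the operator and Frobenius norms, and by $Z$ a standard Gaussian vector. The letters $C,c$ denote positive universal constants, which may change from line to line. In each result, a number $N\ge3$ bounds the data, and $\Lambda=\ln N$. *Polynomial* means at most $N^C$, and $a\lesssim b$ means $a\le C\Lambda^Cb$.

Integration by parts gives $\int x\cdot(x+\nabla f)\,\mathrm d\mu_f=n$, so that

$$\int|x|^2\,\mathrm d\mu_f\le(L+\sqrt n)^2. \tag{2}$$

The symmetrized relative entropy of $\mu_f$ and $\mu_g$ is

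$$\mathcal D(f,g)=\int(f-g)\,\mathrm d\mu_g-\int(f-g)\,\mathrm d\mu_f .$$

We call $f$ *$(L,\kappa)$-regular* if it is $C^2$, $|\nabla f|\le L$ and $0\preceq\nabla^2f\preceq\kappa I$.

## 3. Gaussian Smoothing and Accelerated Descent

The two lemmas of this section adapt ideas of Bubeck *et al.* (2019) and Carmon *et al.* (2020). For a convex $L$-Lipschitz $f$, the function

$$g(x)=\mathbb Ef(\theta x+hZ),\qquad 0\le\theta\le1,\quad h>0, \tag{3}$$

is $(L,L/h)$-regular.

**Lemma 1.** *Given $\bar x$ and $\varepsilon,\delta\in(0,1)$, one iteration furnishes a function $\hat g$ such that, with probability at least $1-\delta$, $|\hat g-g|\le\varepsilon$ on all of $B(\bar x,h)$. The batch size is polynomial in $n$, $Lh$, $1/\varepsilon$ and $\ln(1/\delta)$. Errors of size $c\varepsilon$ in the values of $f$ are allowed.*

*Proof.* With $u=\theta(x-\bar x)/h$, we have $|u|\le1$ and

$$g(x)=f(\theta\bar x)+\mathbb E\left[\big(f(\theta\bar x+hZ)-f(\theta\bar x)\big)e^{u\cdot Z-|u|^2/2}\right].$$

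The trial points in this formula do not depend on $x$. By the Cauchy–Schwarz inequality, the variable in brackets has second moment at most $CL^2h^2n$. Thus a sample mean of polynomial size estimates $g(x)$ within $\varepsilon/2$ with probability at least $3/4$. This includes the evaluation errors, since the sample mean of the exponential factor is at most $10$ with probability $0.9$.

The median of $m$ independent sample means fails with probability at most $e^{-cm}$. Take a union bound over an $\varepsilon/(2L)$-net of the ball with at most $(1+4Lh/\varepsilon)^n$ points. Define $\hat g(x)$ as the estimate at a nearest point of the net. ■

Let $J$ be a $C^2$ function on a Euclidean space, with $I\preceq\nabla^2J\preceq\kappa_1I$ and minimizer $w^*$. Given $\bar w$, $y$ and $\gamma>0$, a *ball step* of radius $r$ and accuracy $\delta$ returns a point within $\delta$ of the minimizer on $B(\bar w,r)$ of

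$$\Phi(w)=J(w)+|w-y|^2/(2\gamma).$$

**Lemma 2.** *Let $|w_0-w^*|\le R_0$, $0<\varepsilon\le r\le R_0$ and $\Theta=3\kappa_1R_0/\varepsilon$. If $\delta\le\varepsilon\Theta^{-C}$, then $C(R_0/r)^{2/3}\ln^2\Theta$ ball steps furnish a point within $\varepsilon$ of $w^*$.*

*Proof.*

*Step 1.* Let $z^*$ be the unconstrained minimizer of $\Phi$. Start at distance $d\le CR_0$ from $z^*$, and repeat ball steps centred at the current point until a step moves by at most $r/2$. The last ball minimizer is then interior, so the result is within $\delta$ of $z^*$. We count the steps.

The exact minimizer $z^+$ on $B(z,r)$ is $z^*$ or a proximal point of $z$, so $|z^+-z^*|\le|z-z^*|$. Hence the first $r/\delta$ points stay within $d_1=d+r$ of $z^*$. Put $\lambda=1+1/\gamma$ and

$$\varrho(z)=\big(2(\Phi(z)-\Phi(z^*))/\lambda\big)^{1/2}.$$

This function is $\sqrt{\kappa_1}$-Lipschitz and at least $|z-z^*|$. Comparison with $z+(r/d_1)(z^*-z)$ gives $\varrho(z^+)\le(1-r/(2d_1))\varrho(z)$, and the error of a step adds at most $\sqrt{\kappa_1}\delta$. After $C(1+d/r)\ln\Theta$ steps we have $\varrho\le r/4$, and the next step is the last.

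*Step 2.* Set $\alpha=(r/R_0)^{2/3}$, $T_k=(1+\alpha)^k/\kappa_1$ and $\gamma_k=T_k-T_{k-1}$. Consider the exact proximal sequence

$$w_k=w_{k-1}-\gamma_kp_k,\qquad p_k=\nabla J(w_k).$$

Monotonicity gives $(p_{k-1}-p_k)\cdot p_k\ge0$, that is,

$$|p_k-p_{k-1}|^2\le|p_{k-1}|^2-|p_k|^2. \tag{4}$$

With $e_k=J(w_k)-J(w^*)$, convexity gives $e_k\le e_{k-1}-\gamma_k|p_k|^2$ and

$$|w_k-w^*|^2\le|w_{k-1}-w^*|^2-2\gamma_ke_k-\gamma_k^2|p_k|^2 .$$

Consequently, $|w_k-w^*|^2+2T_ke_k+T_k^2|p_k|^2$ is nonincreasing, cf. (Güler, 1991). Its initial value is at most $3R_0^2$, so $T_k|p_k|\le2R_0$. In particular, $|w_m-w^*|\le|p_m|\le\varepsilon/2$ for $m=\lceil C\alpha^{-1}\ln\Theta\rceil$.

*Step 3.* Compute $w_1$ by Step 1 from $w_0$. The initial distance is at most $2\alpha R_0\le2rm$. For $k\ge1$, compute $w_{k+1}$ from the point $w_k+(1+\alpha)(w_k-w_{k-1})$. The initial distance is $\alpha T_k|p_{k+1}-p_k|$. By (4) and summation by parts,

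$$\sum_{k=1}^{m-1}\alpha^2T_k^2|p_{k+1}-p_k|^2\le4\alpha^2R_0^2(1+2\alpha m)\le Cmr^2 .$$

The initial distances therefore sum to at most $Cmr$, and $Cm\ln\Theta$ ball steps suffice. Proximal maps are nonexpansive, so the computed points are within $m\delta$ of the exact ones. This changes only the constants. ■

## 4. Random Perturbation over a Plane

**4.1. General Properties of the Perturbation.** Let $G$ and $G_\kappa$ be the Green functions of $1-\Delta$ and $1+\kappa-\Delta$ on $\mathbb R^2$. They are positive, with integrals $1$ and $1/(1+\kappa)$, and $G=\sum_{j\ge1}\kappa^{j-1}G_\kappa^{*j}$. We recall that $G(s)+(2\pi)^{-1}\ln|s|$ is continuous, $G(s)\le Ce^{-|s|}$ for $|s|\ge1$, $\nabla G\in L^1$, $G\in L^2$, and

$$\|G(\cdot+s)-G\|_2\le C|s|^{1/2}. \tag{5}$$

In Sections 4.1 and 4.2, $f$ is $(L,\kappa)$-regular.

**Lemma 3.** *For every measurable $\zeta:\mathbb R^2\to\mathbb R^n$, the equation*

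$$\phi=\zeta-G*\nabla f(\phi) \tag{6}$$

*has a unique solution. If $\phi'$ corresponds to $\zeta'$, then $|\phi-\phi'|\le|\zeta-\zeta'|+\kappa\,G*|\zeta-\zeta'|$.*

*Proof.* The function $v=\phi-\zeta$ must be bounded, and (6) is equivalent to

$$v=G_\kappa*\big(\kappa v-\nabla f(\zeta+v)\big). \tag{7}$$

The right-hand side is a contraction of ratio $\kappa/(1+\kappa)$ in the supremum norm. Moreover, $|v-v'|\le\kappa G_\kappa*(|v-v'|+|\zeta-\zeta'|)$. Iterating this inequality gives the bound. ■

Let $\xi$ be an $\mathbb R^n$-valued white noise on $\mathbb R^2$, and put $\omega=\sqrt{4\pi}$. From now on, $\phi$ is the solution for $\zeta=\omega G*\xi$. In the sense of distributions,

$$-\Delta\phi+\phi+\nabla f(\phi)=\omega\xi. \tag{8}$$

The next result is the dimensional reduction of Parisi and Sourlas (1979). Rigorous versions are due to Klein *et al.* (1984) and Albeverio *et al.* (2020). We give a short proof under our assumptions, using only basic Malliavin calculus (Nualart, 2006, Ch. 1).

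**Proposition 1.** *The vector $\phi(0)$ has the law $\mu_f$.*

*Proof.*

*Step 1.* Let $H=\nabla^2f(\phi)$ and $A=1-\Delta+H$, acting on $L^2(\mathbb R^2;\mathbb R^n)$. The expansion $A^{-1}=\sum_{j\ge0}(G_\kappa(\kappa-H))^jG_\kappa$ shows that the kernel $\Gamma$ of $A^{-1}$ satisfies $\|\Gamma(s,t)\|\le G(s-t)$. By $A^{-1}=G-GHA^{-1}$ and (5), the function $\Gamma(s,0)-G(s)I$ is bounded and continuous, with deterministic bounds.

Let $D$ be the Malliavin derivative. By induction, the derivatives of the iterates of (7), started at zero, have $L^2(\mathbb R^2)$ norms at most $\kappa\omega\sqrt n\|G\|_2$. Hence $\phi(s)$ is Malliavin differentiable, with a bounded derivative. Differentiating (6) in a direction $u\in L^2$ gives a linear equation whose only bounded solution is $D_u\phi=\omega A^{-1}u$.

Take $\vartheta\in C_c^1(\mathbb R^n)$ and $u\in C_c^\infty(\mathbb R^2;\mathbb R^n)$. Put $F=\vartheta(\phi(0))$ and $Y(u)=\langle\phi,u\rangle$, where the brackets denote integration over the plane. Then

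$$DF=\omega\,\Gamma(\cdot,0)\nabla\vartheta(\phi(0)),\qquad DY(u)=\omega y,\qquad y=A^{-1}u .$$

The Sobolev norm $\|y\|_{H^2}$ has a deterministic bound.

*Step 2.* Let $F_m$ and $Y_m$ be the symmetric kernels of $F$ and $Y(u)$ in the $m$-th Wiener chaos. By Step 1, $Y_m$ has square integrable first derivatives. By uniqueness in Lemma 3, translating $u$ translates all $m$ arguments of $Y_m$. Thus the kernel of $Y(\partial_iu)$ is the sum of the derivatives $\partial_i$ of $Y_m$ in its $m$ arguments. Writing $\partial_i^{(1)}$ for the derivative in the first argument, we get by symmetry

$$\mathbb E[FY(\partial_iu)]=\sum_m m\,m!\,\langle F_m,\partial_i^{(1)}Y_m\rangle=\omega\,\mathbb E\langle DF,\partial_iy\rangle .$$

The functions $y$ and $\Delta y$ decay exponentially, so $s_iy\in H^2$, and $A(s_iy)=s_iu-2\partial_iy$. For every $z\in H^2$ we have $\langle DF,Az\rangle=\omega\nabla\vartheta(\phi(0))\cdot z(0)$. This vanishes for $z=s_iy$. Therefore

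$$\mathbb E[FY(\partial_iu)]=\frac\omega2\,\mathbb E\langle DF,s_iu\rangle. \tag{9}$$

*Step 3.* Let $V(x)=f(x)+|x|^2/2$. Test (8) against $u$ and multiply by $F$. Use $\mathbb E[F\xi(u)]=\mathbb E\langle DF,u\rangle$, and apply (9) to $\partial_iu$ for $i=1,2$. This gives

$$\mathbb E\big[F\langle\nabla V(\phi),u\rangle\big]=\omega\,\mathbb E\Big\langle DF,\ u+\frac12\sum_is_i\partial_iu\Big\rangle .$$

Choose $u=\rho_\epsilon e$, where $e\in\mathbb R^n$ and $\rho_\epsilon$ is a standard mollifier. The last factor is $b_\epsilon e$, with $b_\epsilon=\frac12\operatorname{div}(s\rho_\epsilon)$. We have

$$\int b_\epsilon=0,\qquad\int|b_\epsilon|\le C,\qquad\int b_\epsilon\ln|s|=-\frac12 .$$

As $\epsilon\to0$, only the logarithmic singularity of $\Gamma$ contributes. Since $\phi$ is continuous in mean square and $\omega^2=4\pi$,

$$\mathbb E\big[(\vartheta\,\partial_eV)(\phi(0))\big]=\mathbb E\big[\partial_e\vartheta(\phi(0))\big].$$

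Replacing $\vartheta$ by $\vartheta\exp V$ shows that the law of $\phi(0)$, multiplied by $\exp V$, has zero distributional gradient. It is therefore a multiple of the Lebesgue measure. ■

**4.2. Reduction to a Finite Problem.** Let $\ell\ge8$ be an even integer and $1/a\ge4$ an integer. Divide $\Omega=[-\ell/2,\ell/2)^2$ into squares $\Omega_j$ of side $a$, with $0\in\Omega_0$. We identify an array $w=(w_j)$, $w_j\in\mathbb R^n$, with an $\ell$-periodic piecewise constant function. Its norm is given by $|w|^2=\sum_j|w_j|^2$.

Let $\Pi$ denote averaging over the squares of the grid, and put

$$\mathsf Mw=\Pi(G*w),\qquad\mathsf S=a^{-1}\mathsf M^{1/2}.$$

The matrix $\mathsf M$ is symmetric, commutes with translations of the grid, and satisfies $0\preceq\mathsf M\preceq I$. Its diagonal entries are at most $Ca^2\ln(1/a)$. Hence

$$\max_j|(\mathsf Sw)_j|\le C\sqrt{\ln(1/a)}\;|w|. \tag{10}$$

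Let the $Z_j$ be independent standard Gaussian vectors. The *perturbation* is the array $P=\omega a^{-1}\mathsf M(Z_j)_j$, and the *perturbed objective* is

$$J_f(w)=\frac12|w|^2+a^2\sum_jf\big(P_j+(\mathsf Sw)_j\big). \tag{11}$$

We have $I\preceq\nabla^2J_f\preceq(1+\kappa)I$. Let $w_f$ be the minimizer and $X^f=P+\mathsf Sw_f$. The optimality condition gives

$$X^f=P-\mathsf M\nabla f(X^f),\qquad|w_f|\le\ell L. \tag{12}$$

**Lemma 4.** *Let $f,g$ be $(L,\kappa)$-regular, and put $\varepsilon_0=C(1+\kappa)(L+\sqrt n)(\sqrt a+e^{-\ell/8})$.*

*(a) Each $X_j^f$ can be coupled with a vector of law $\mu_f$ at mean distance at most $\varepsilon_0$.*

*(b) With probability at least $1-\delta$,*

$$|w_f-w_g|\le\ell\big(\mathcal D(f,g)+4L\varepsilon_0\big)^{1/2}+C\sqrt{\ln(1/\delta)} .$$

*Proof.* (a) By translation invariance we may take $j=0$. Set $Z_j=a^{-1}\xi(1_{\Omega_j})$. By (12), $X^f$ solves (6) with

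$$\zeta'=P+(1-\Pi)\big(G*\nabla f(X^f)\big).$$

Since $\nabla G\in L^1$, we have $|\zeta'-P|\le CLa$.

Let $G_s(t)$ be the average of $G(s'-t')$ over $s'$ in the square of $s$ and $t'$ in the square of $t$. Then $P(s)=\omega\xi(k_s)$, where

$$k_s=1_\Omega\sum_{z\in\ell\mathbb Z^2}G_s(\cdot+z).$$

By (5), $\|G_s-G(s-\cdot)\|_2\le C\sqrt a$. For $|s|\le\ell/4$, the decay of $G$ gives

$$\|k_s-G_s\|_2\le2\sum_{z\ne0}\|G_s\|_{L^2(\Omega+z)}\le Ce^{-\ell/8}.$$

Thus $\mathbb E|P(s)-\zeta(s)|\le C\sqrt n(\sqrt a+e^{-\ell/8})$ for these $s$. For all $s$, this mean is at most $C\sqrt n$, because $\|k_s\|_2$ does not depend on $s$. Lemma 3 now gives $\mathbb E|X_0^f-\phi(0)|\le\varepsilon_0$, and Proposition 1 applies.

(b) Adding the strong convexity inequalities for $J_f$ and $J_g$, we get

$$|w_f-w_g|^2\le a^2\sum_j\big[(f-g)(X_j^g)-(f-g)(X_j^f)\big].$$

By (a), the right-hand side has mean at most $\ell^2(\mathcal D(f,g)+4L\varepsilon_0)$.

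Write $P=\mathsf Su$, where $u=\omega\mathsf M^{1/2}(Z_j)_j$. Then $u+w_f$ is the proximal point of $u$ for a fixed convex function, so $w_f$ is 1-Lipschitz in $u$. Hence $|w_f-w_g|$ is $2\omega$-Lipschitz in $(Z_j)_j$. Gaussian concentration completes the proof. ■

**4.3. Implementation and Convergence.** Now let $f$ be convex and $L$-Lipschitz, possibly nonsmooth. Set $g_0=0$, and let $g_1,\dots,g_m$ be smoothings (3) of $f$ with radii $h_1,\dots,h_m$. The algorithm is as follows:

1. *Perturbation:* Draw $P$ once, and set $w=0$.
2. *Descent:* For $i=1,\dots,m$, replace $w$ by an approximate minimizer of $J_{g_i}$, computed from $w$ by Lemma 2.
3. *Output:* Return $P_0+(\mathsf Sw)_0+\sigma_0Z$, with a new $Z$ and a small $\sigma_0$.

**Proposition 2.** *Suppose that $b\ge1$ and*

$$bh_i\ge1,\qquad\mathcal D(g_{i-1},g_i)\le b^2h_i^2,\qquad1\le i\le m. \tag{13}$$

*Let $N$ bound $n,L,b,m,1/\eta$ and all $h_i$. Then the algorithm samples $\mu_{g_m}$ with error at most $\eta$ in $Cmb^{2/3}\Lambda^3$ iterations with polynomial batches. Values of $f$ with error $N^{-C}$ suffice.*

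*Proof.* All $g_i$ are $(L,Lb)$-regular. Take $\sigma_0=c\eta/(\sqrt n(L+\sqrt n))$. Choose $1/a$ polynomial and $\ell\le C\Lambda$ such that $\varepsilon_0\le c\eta\sigma_0$. By Lemma 4(b) and (13), outside an event of probability $\eta/8$,

$$|w_{g_i}-w_{g_{i-1}}|+1\le R_i:=C\Lambda bh_i\quad\text{for all }i.$$

Put $r_i=ch_i/\sqrt\Lambda$. By (10), when $w$ ranges over a ball of radius $r_i$, every argument of $g_i$ in (11) stays in a ball of radius $h_i$. Apply Lemma 1 to all these balls *in the same iteration*. This approximates $J_{g_i}$ uniformly on the ball, to any prescribed inverse polynomial accuracy. By strong convexity, minimizing the corresponding approximation of $\Phi$ performs a ball step.

We apply Lemma 2 with $R_0=R_i$ and a small inverse polynomial $\varepsilon$. Stage $i$ takes

$$C(R_i/r_i)^{2/3}\Lambda^2\le Cb^{2/3}\Lambda^3$$

iterations, and we stop it after this number in any case. Outside an event of total probability $\eta/4$, the point $P_0+(\mathsf Sw)_0$ is within $c\eta\sigma_0$ of $X_0^{g_m}$.

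The laws of $x+\sigma_0Z$ and $x'+\sigma_0Z$ differ by at most $|x-x'|/\sigma_0$. By Lemma 4(a), the law of the output is thus within $\eta/2$ of the Gaussian convolution of $\mu_{g_m}$. By (2), the density of $\mu_{g_m}$ has a gradient of $L^1$ norm at most $2L+\sqrt n$. The convolution therefore changes it by at most $\sigma_0\sqrt n(2L+\sqrt n)\le\eta/2$. ■

It remains to choose smoothings for which $b$ does not depend on the dimension. We use a variant of the Maurey–Pisier rotation argument.

**Lemma 5.** *Let $f_t(x)=\mathbb Ef(x\cos t+Z\sin t)$, $0\le t\le\pi/2$, and let $g$ be $(L,\kappa)$-regular. For every real $\lambda$,*

$$\ln\int e^{\lambda(f_t-f)}\,\mathrm d\mu_g\le\tfrac12(|\lambda|+\lambda^2)L^2t^2 .$$

*In particular, $\left|\int(f_t-f)\,\mathrm d\mu_g\right|\le L^2t^2/2$.*

*Proof.* By uniform approximation we may assume that $f$ is smooth. Let $X_0$ have the law $\mu_g$, and let $V_0$ be an independent standard Gaussian vector. The Hamiltonian flow $\dot X=V$, $\dot V=-X-\nabla g(X)$ preserves their joint law. By variation of constants,

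$$|X_t-X_0\cos t-V_0\sin t|\le Lt^2/2 .$$

Also $f(X_t)-f(X_0)=\int_0^t\nabla f(X_s)\cdot V_s\,\mathrm ds$. Jensen's inequality in $s$ gives

$$\mathbb Ee^{\lambda(f(X_t)-f(X_0))}\le e^{\lambda^2L^2t^2/2}.$$

Combine these two bounds and apply Jensen's inequality in $V_0$. The last assertion follows as $\lambda\to0\pm$. ■

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz, with $L\ge1$ known. Let $0<\eta<1/2$ and $N=2nL/\eta$. Then $\mu_f$ can be sampled with error at most $\eta$ in*

$$CL^{2/3}\ln^4N$$

*iterations, each using at most $N^C$ values of $f$.*

*Proof.* Put $t_i=2^{-i}\pi/2$, $g_i=f_{t_i}$ and $h_i=\sin t_i$. Let $m\le C\Lambda$ be the first index with $t_m\le1/L$. The function $g_0$ is constant and may be replaced by zero. By Lemma 5,

$$\mathcal D(g_{i-1},g_i)\le L^2(t_{i-1}^2+t_i^2)\le16L^2h_i^2 .$$

Since $h_m\ge1/(\pi L)$, condition (13) holds with $b=4L$.

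We correct the remaining bias by rejection. Let $u=g_m-f$ and $\mu=\mu_{g_m}$, so that $\mu_f\propto e^u\mu$. Lemma 5 gives $\int e^u\mathrm d\mu\ge e^{-1/2}$ and $\int e^{2u}\mathrm d\mu\le e^3$. With $\eta'=c\eta$, accept a point of law $\mu$ with probability $\min(1,\eta'e^u)$. Since $\int(e^u-1/\eta')_+\mathrm d\mu\le e^3\eta'$, acceptance has probability at least $c\eta$, and the accepted law is within $\eta/4$ of $\mu_f$.

Run $C\eta^{-2}$ independent copies of the algorithm simultaneously, each with error $c\eta^3$. In one more iteration, estimate $u$ at their outputs by Lemma 1, with accuracy and failure probability $c\eta^3$. Return the first accepted point. ■

## 5. Variable Metric for Convex Bodies

Let $n\ge2$, $R\ge2$, $N=Cn\ln R/\eta$ and $\delta=N^{-20}$. We denote by $U_K$ the uniform law on a convex body $K$, and by $\nu_K$ a law $\nu$ conditioned on $K$. If $0$ is interior to $K$, then $p_K$ is its gauge. Jensen's inequality gives

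$$p_K(x)\le\sqrt{2\pi}\,|x|\,\mathbb Ep_K(Z). \tag{14}$$

We use the following known results, where $\nu$ is log-concave.

- **(F1)** The Poincaré constant of $\nu$ is at most $C\ln n\,\|\operatorname{Cov}\nu\|$ (Klartag, 2023). Hence (Gromov and Milman, 1983), with $\psi=C\sqrt{\ln n}$, if $\operatorname{Cov}\nu\preceq256I$, then a 1-Lipschitz function deviates from its median by $t$ or more with probability at most $2e^{-t/\psi}$.
- **(F2)** A marginal of $\nu$ with variance $\sigma^2$ has density at most $1/\sigma$ and fourth central moment at most $C\sigma^4$ (Lovász and Vempala, 2007). Thus, if it gives mass at least $1/4$ to an interval of length $2t$, then $\sigma\le8t$. Also, $\operatorname{diam}K\le2(n+1)\|\operatorname{Cov}U_K\|^{1/2}$ (Kannan *et al.*, 1995).
- **(F3)** One step of the *proximal chain* (Lee *et al.*, 2021) draws $y=x+\varsigma Z$, and then a new point from the law proportional to $e^{-|\cdot-y|^2/(2\varsigma^2)}\nu$. If $\varsigma^2$ is at least the Poincaré constant of $\nu$, each step at least halves the $\chi^2$ divergence from $\nu$ (Chen *et al.*, 2022).
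- **(F4)** Let $S^t$ be the closed $t$-neighbourhood of $S$. If two laws satisfy $\nu_1(S)\le\nu_2(S^t)+\delta$ for all closed $S$, they have a coupling whose distance exceeds $t$ with probability at most $\delta$ (Strassen, 1965).

**5.1. Updating the Metric.** Let $C_0$ be a large universal constant. We say that affine coordinates have *level $k$* for $K$ if $0$ is interior to $K$ and

$$\mathbb Ep_K(Z)\le C_0\ln n,\qquad U_K\big(\big||x|-\sqrt n\big|\ge t\big)\le C_0e^{k-t/\psi}\quad(t\ge0). \tag{15}$$

A log-concave law $\nu$ is a *model of level $k$* for $K$ if $\nu(K)\ge1/2$ and $U_K\le e^k\nu$. Coordinates are *adapted* to it if the mean of $\nu_K$ has norm at most $c/n$ and $\|\operatorname{Cov}\nu_K-I\|\le c/n$.

**Lemma 6.** *Coordinates adapted to a model $\nu$ of level $k$ have level $k$, and $\operatorname{Cov}\nu\preceq256I$ in them.*

The gauge estimate in this lemma is due to Bizeul and Klartag (2025). We include a proof.

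*Proof.*

*Step 1.* Suppose first that $\nu_K$ has mean zero and covariance $I$. Its stochastic localization (Eldan, 2013; Lee and Vempala, 2017) consists of log-concave laws on $K$. Their means $a_t$ and covariances $A_t$ satisfy

$$\mathrm da=A\,\mathrm d\mathcal B,\qquad\mathrm dA=\sum_iT_i\,\mathrm d\mathcal B_i-A^2\mathrm dt .$$

Here $\mathcal B$ is a Brownian motion, $T_i=\mathbb E[Y_iYY^{\mathsf T}]$, and $Y$ has the current law, centred. Stop at the first time $t_*$ at which $\|A-I\|=1/2$.

For a unit vector $e$, let $S=\mathbb E[(e\cdot Y)YY^{\mathsf T}]$. Before $t_*$, the Cauchy–Schwarz inequality and (F1) give

$$e^{\mathsf T}\Big(\sum_iT_i^2\Big)e=\|S\|_F^2=\mathbb E[(e\cdot Y)\,Y^{\mathsf T}SY]\le C\sqrt{\ln n}\,\|S\|_F .$$

Thus $\|\sum_iT_i^2\|\le C\ln n$. If $\mathcal M$ is the stopped martingale part of $A$, Itô's formula gives

$$\frac{\mathrm d}{\mathrm dt}\mathbb E\operatorname{tr}\mathcal M^{2j}\le Cj^2\ln n\ \mathbb E\operatorname{tr}\mathcal M^{2j-2}.$$

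Induction up to $j=\lceil\ln n\rceil$ yields $\mathbb E\|\mathcal M_t\|\le C\sqrt t\ln n$. Hence $\mathbb P(t_*<t_0)\le1/2$ for $t_0=c/\ln^2n$.

The function $u(t,x)=\mathbb Ep_K(x+\frac12\sqrt{t_0-t}\,Z)$ is convex in $x$. Before $t_*$, the process $u(t,a_t)$ has drift $\frac12\operatorname{tr}((A^2-I/4)\nabla^2u)\ge0$. Since $a_t\in K$, its value at $\min(t_*,t_0)$ is at most $1+1_{\{t_*<t_0\}}u(0,0)$. Therefore $u(0,0)\le2$, that is, $\mathbb Ep_K(Z)\le C\ln n$.

*Step 2.* In adapted coordinates, let $x_0$ be the mean of $\nu_K$. Step 1 gives $\mathbb Ep_{K-x_0}(Z)\le C\ln n$. By (14), $-x_0\in K$, so $K\supset\frac12(K-x_0)$. This proves the first part of (15).

Since $\int|x|^2\mathrm d\nu_K=n+O(1)$, (F1) places the median of $|x|$ within $C\psi$ of $\sqrt n$. The second part follows from (F1) and $U_K\le e^k\nu_K$. Finally, every slab $\{|e\cdot x|\le2\}$ with $|e|=1$ has $\nu$-mass at least $1/4$, and (F2) bounds $\operatorname{Cov}\nu$. ■

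Given coordinates of level $k$, with $16\le k\le Cn$, we build a new model. Set

$$l=\max(4,k/8),\qquad\tau=C\psi(k+\Lambda),\qquad K'=K\cap B(0,\sqrt n+\tau),$$

$$\beta=4(n+l),\qquad f=\big(\beta(p_{K'}-1)+l\big)_+,\qquad W=\beta(C_0\ln n+1).$$

Since $\mathbb Ep_{K'}(Z)\le C_0\ln n+1$, we have

$$0\le\mathbb Ef(x+tZ)-f(x)\le Wt\qquad(t\ge0). \tag{16}$$

Finally, set

$$h=\frac l{4W},\qquad\sigma^2=\frac{\tau(\sqrt n+\tau)}l,\qquad g(x)=\mathbb Ef(x+hZ),\qquad q(x)=\frac{|x|^2-n}{2\sigma^2},$$

and let $\nu'$ have density proportional to $e^{-g-q}$.

**Lemma 7.** *(a) We have $U_K(K')\ge1-\delta$, and $\nu'$ is a model of level $4l$ for $K'$.*

*(b) Suppose that the coordinates are adapted to a model $\nu$ of level $k$ for $K$. Then $\nu$ and $\nu'_{K'}$ have a coupling at distance at most $\tau$ with probability at least $1-\delta$. Moreover, $\operatorname{Cov}\nu'\preceq C\tau^2I$.*

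*Proof.* (a) The first assertion follows from (15). Let $\epsilon=l/\beta\le1/4$. Outside $K'$, the map $x\mapsto(1-\epsilon)x$ lowers $f+q$ by at least $l$. Also, $(1-\epsilon)^{-n}\le e^{l/2}$ and $f\le g\le f+l/4$. A change of variables gives

$$\nu'(\mathbb R^n\setminus K')\le e^{-l+l/2+l/4}\le1/2 .$$

On $K'$ we have $0\le g\le5l/4$ and $q\le l$. With $T=(\sqrt n-|x|)_+$, we also have $-q\le lT/\tau$. By (15), $\int e^{T/(2\psi)}\mathrm dU_{K'}\le Ce^k$. Jensen's inequality then gives

$$\int e^{-2q}\,\mathrm dU_{K'}\le(Ce^k)^{4\psi l/\tau}\le e^l .$$

Consequently,

$$e^{-9l/4}\le\int e^{-g-q}\,\mathrm dU_{K'}\le e^{l/2}. \tag{17}$$

The density of $\nu'_{K'}$ with respect to $U_{K'}$ is therefore at least $e^{-3l}$, and its second moment is at most $e^{6l}$. In particular, $U_{K'}\le2e^{3l}\nu'\le e^{4l}\nu'$.

(b) The second moment bound gives $\nu'_{K'}(E)\le e^{3l}(2e^k\nu(E))^{1/2}$ for every measurable $E$. If $\nu(S)\ge\delta$, then (F1), applied to the distance from $S$, gives

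$$\nu(\mathbb R^n\setminus S^\tau)\le4\delta^{-1}e^{-\tau/\psi}.$$

By the choice of $\tau$, it follows that $\nu'_{K'}(S^\tau)\ge1-\delta$. Thus (F4) furnishes the coupling. Taking $S=\{|e\cdot x|\le2\}$ and using (F2) gives the covariance bound. ■

**5.2. Sampling and Volume.**

**Lemma 8.** *The law $\nu'$ can be sampled with error $C\Lambda\delta$ and polynomial batches of membership tests:*

*(a) in $\lesssim n^{2/3}(1+\sqrt n/k)^{1/3}$ iterations;*

*(b) in $\lesssim n^{2/3}k^{1/3}$ iterations, under the assumption of Lemma 7(b), given one point of law $\nu$.*

*Proof.* We first sample a density proportional to $\exp(-g(x)-|x-y|^2/(2\rho^2))$, where $\rho\ge1$ and $|y|$ are polynomial. In the variable $(x-y)/\rho$, use the smoothings (3) with $\theta=1$ and $h_i=2^{m-i}h/\rho$.

For $i\ge2$, (16) gives $0\le g_{i-1}-g_i\le2W\rho h_i$, and hence $\mathcal D(g_{i-1},g_i)\le2W\rho h_i$. So (13) holds with

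$$b=1+\sqrt{8/l}\;W\rho .$$

By (2) and (14), $\mathcal D(0,g_1)$ is polynomial, so some $m\le C\Lambda$ ensures (13) for $i=1$ as well. Proposition 2 gives error $\delta$ in

$$\lesssim(n^2\rho^2/k)^{1/3} \tag{18}$$

iterations. Except with probability $\delta$, all trial points have polynomial norm. By (14), bisection then evaluates $f$ at them to the required accuracy in $C\Lambda$ iterations of membership tests.

For (a), take $y=0$ and $\rho^2=\sigma^2\lesssim\sqrt n+k$.

For (b), run the proximal chain for $\nu'$ with $\varsigma=C\psi\tau\lesssim k$. By Lemma 7(b) and (F1), result (F3) applies. After a change on an event of probability $\delta$, the initial point is within $\tau$ of a point of law $\nu'_{K'}\le2\nu'$. Gaussian laws with covariance $\varsigma^2I$ and centres at distance at most $\tau$ have $\chi^2$ divergence at most $e-1$. By joint convexity and data processing, the divergence from $\nu'$ after the first step is at most $2e$. Thus $C\Lambda$ steps suffice. Each costs (18) with $\rho^{-2}=\sigma^{-2}+\varsigma^{-2}$, and its centre is polynomially bounded except with probability $\delta$. ■

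**Theorem 2.** *Let $K\subset\mathbb R^n$ be a convex body with $B(0,1)\subset K\subset B(0,R)$, where $n,R\ge2$. Let $0<\eta<1/2$ and $N=Cn\ln R/\eta$. In*

$$Cn^{3/4}\,\ln R\ \ln^CN$$

*iterations of at most $N^C$ membership tests each, one can sample $U_K$ with error at most $\eta$. Within the same bounds, one can estimate $\operatorname{vol}K$ with relative error $\eta$, with probability at least $1-\eta$.*

*Proof.*

*Step 1.* Suppose that coordinates of level $k=Cn$ are known for $K$. Construct $K'$ and $\nu'$. Draw $CN^7$ points of $\nu'$ simultaneously, and keep those in $K'$. By (F2) and Chebyshev's inequality, their empirical mean and covariance define adapted coordinates, except with probability $N^{-3}$. By Lemmas 6 and 7, these coordinates have level $\max(16,k/2)$ for $K'$. Repeat with $K'$ until a stage with $l=4$ is completed. There are at most $C\ln n$ stages.

To sample $\nu'$, use Lemma 8(a) if $k>n^{1/4}$. Otherwise use Lemma 8(b), with one new call to the sampler of the preceding model. Both bounds in Lemma 8 are then $\lesssim n^{3/4}$. Costs and errors add along this recursion. Every sampler therefore takes $\lesssim n^{3/4}$ iterations and has error at most $C\Lambda^2\delta$. Including these errors, a stage fails with probability at most $2N^{-3}$.

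*Step 2.* The last body $K'$ contains all but a fraction $C\Lambda\delta$ of $K$. Accept a point $x$ of the last model with probability $1_{K'}(x)e^{g(x)+q(x)-9}$. As $l=4$, this is at most one, and by (17) its mean is at least $c$. The accepted point has the law $U_{K'}$. Simultaneous trials, with $g$ estimated by Lemma 1, give the required sample.

*Step 3.* We obtain the initial coordinates by treating the bodies $K_i=K\cap B(0,2^i)$ in turn, for $1\le i\le\lceil\log_2R\rceil$. For $K_1$, multiplication of the coordinates by $\sqrt n$ gives level $Cn$.

After Step 1 for $K_i$, the gauge bound in (15) holds for a subset of $K_{i+1}$, and hence for $K_{i+1}$. The last model has level $16$, so Chebyshev's inequality and (F2) give $\operatorname{Cov}U_{K_i}\preceq CI$. Thus $\operatorname{diam}K_i\le Cn$ in the new coordinates. In the original coordinates $K_{i+1}\subset2K_i$, so $\operatorname{diam}K_{i+1}\le Cn$ in the new ones. They therefore have level $Cn$ for $K_{i+1}$. There are at most $N$ stages in all, and their total failure probability is at most $2N^{-2}$.

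*Step 4.* For the volume, we use the product estimator of Dyer *et al.* (1991). The volumes of consecutive bodies $K\cap B(0,2^{i/n})$, $0\le i\le\lceil n\log_2R\rceil$, have ratios in $[1/2,1]$. Polynomially many points, each with inverse polynomial error, estimate all these ratios to the required accuracy. All the points are generated simultaneously. ■

## 6. Lower Bounds

We use a simplified form of the shielded Nemirovski function of Bubeck *et al.* (2019). Let $Q$ be the batch size and $d$ a large dimension. Put

$$\tau=C\sqrt{\ln(Qd)/d},\qquad m=\lfloor1/(16\tau)\rfloor,$$

and assume that $m\ge1$. Let $v_1,\dots,v_m$ be uniformly random orthonormal vectors in $\mathbb R^d$. Define

$$\mathcal W_j(x)=\max\{y\cdot x:\ |y|\le1,\ |y\cdot v_i|\le\tau\text{ for }i\le j\},$$

$$\varphi_j(x)=\max\Big\{\mathcal W_j(x)-4,\ \max_{i\le j}(v_i\cdot x-i/m)\Big\},\qquad\varphi=\varphi_m .$$

The function $\varphi$ is convex and 1-Lipschitz, and $-4\le\varphi(x)\le|x|$. At $x^*=-3\sum_iv_i$ it is at most $-3$. Hence

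$$\varphi\le-5/2\quad\text{on }B(x^*,1/2)\subset B(0,4\sqrt m). \tag{19}$$

**Lemma 9.** *For any method making $m$ iterations of $Q$ evaluations of $\varphi$, all trial points satisfy $\varphi\ge-2$ with probability at least $0.99$.*

*Proof.* Answer iteration $j$ with $\varphi_j$. A trial point $x$ of this iteration then depends only on $v_1,\dots,v_{j-1}$ and the randomness of the method. The same holds for its component $x^\perp$ orthogonal to these vectors, and for the least-norm maximizer $y$ defining $\mathcal W_{j-1}(x)$. By concentration on the sphere, except with total probability $4m^2Qe^{-\tau^2d/4}\le0.01$, all trial points satisfy

$$|v_i\cdot x|\le\tau|x^\perp|,\qquad|v_i\cdot y|\le\tau\qquad(i\ge j).$$

Then $\mathcal W_m(x)=\mathcal W_j(x)=\mathcal W_{j-1}(x)\ge|x^\perp|$. If $|x^\perp|\ge8$, the term $\mathcal W_j(x)-4\ge|x^\perp|/2$ dominates all affine pieces of index $i>j$. If $|x^\perp|<8$, the piece of index $j$ dominates them, because $16\tau\le1/m$, and it is at least $-2$. In both cases $\varphi(x)=\varphi_j(x)\ge-2$, so the simulated run is the true run. ■

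**Theorem 3.** *Consider randomized methods with batches of size at most $Q$.*

*(a) Sampling $\mu_f$ with error at most $1/2$ for all convex $L$-Lipschitz $f$, $L\ge1$, requires at least*

$$c\,\frac{\min\{\sqrt n,\ (L/\ln 2L)^{2/3}\}}{\sqrt{\ln(2Qn)}}-1$$

*iterations.*

*(b) For convex bodies with $B(0,1)\subset K\subset B(0,18\sqrt n)$, $n\ge2$, sampling with error at most $1/2$ requires at least $c\sqrt{n/(\ln n\,\ln(Qn))}-1$ iterations. So does estimating the volume within a factor $2$ with probability $2/3$.*

*Proof.* For a small $c$, the statements are empty unless the dimension $d$ chosen below is large and $m\ge1$. Suppose that a method makes fewer than $m$ iterations. We count an output point as one more trial point.

(a) Let $\rho=\sqrt{d/m}$, $\beta=Cd\ln d$ and $f(x)=\beta\varphi(x/\rho)$, ignoring the last $n-d$ coordinates. The Lipschitz constant of $f$ is at most $Cd^{3/4}\ln d$. This is at most $L$ for

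$$d=\min\{n,\lfloor c(L/\ln2L)^{4/3}\rfloor\}.$$

The ball $B(\rho x^*,\rho/2)$ contains a cube of side $m^{-1/2}$, and so has Gaussian measure at least $(2\pi m)^{-d/2}e^{-8d}$. By (19),

$$\mu_f(f\ge-2\beta)\le e^{-\beta/2}(2\pi m)^{d/2}e^{8d}\le0.01 .$$

By Lemma 9, for some choice of the $v_i$, the output lies in this set with probability at least $0.99$.

(b) Let $d=\lfloor cn/\ln n\rfloor$ and

$$K_1=\{(x,u)\in\mathbb R^d\times\mathbb R^{n-d}:\ |x|\le4\sqrt m,\ |u|\le1-\varphi(x)\}.$$

Define $K_0\subset K_1$ in the same way, with $\max(\varphi,-2)$ in place of $\varphi$. After dilation by $2$, both bodies satisfy the stated inclusions. By (19),

$$\operatorname{vol}K_1/\operatorname{vol}K_0\ge(7/6)^{n-d}(8\sqrt m)^{-d}\ge e^{n/10}.$$

A membership test is determined by one value of $\varphi$. By Lemma 9, for some choice of the $v_i$, with probability at least $0.99$ the runs on the two bodies coincide and the output avoids $K_1\setminus K_0$. Neither task can then be accomplished. ■

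## 7. Concluding Remarks and Future Work

We have reduced sampling to the minimization of one randomly perturbed convex function. For polynomial batches and $1\le L\le n^{3/4}$, Theorems 1 and 3 determine the number of iterations needed for (1): it is $L^{2/3}$, up to logarithmic factors. For convex bodies with $R$ polynomial in $n$, sampling and volume estimation take a sublinear number of iterations. The exponent for these two problems lies between $1/2$ and $3/4$, and we have not determined it.

The results count evaluations only. The batches are polynomials of high degree, and no claim of practical efficiency is made. Convexity is used both in the uniqueness of the solution of (6) and in the accelerated descent. Smaller batches and nonconvex objectives are matters for future work.
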